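# Small-time global approximate controllability and exact controllability to plane waves for the complex Ginzburg–Landau equation with bilinear control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complex Ginzburg–Landau equation with a power nonlinearity and a bilinear control on a torus of any dimension $d$. We assume that the span of the control potentials contains the constants and the Fourier modes of a generating set of $\mathbb Z^d$. If one of the coefficients of the diffusion, the nonlinearity and the control is non-real, then every nonzero state of $H^s$, $s>d/2$, can be steered arbitrarily close to every state, in any prescribed time. When the potentials are the constant and finitely many sine–cosine pairs, both conditions are also necessary. If the coefficient of the diffusion or of the control is non-real, then smooth controls steer every nonzero state exactly to every nonzero plane wave, again in any prescribed time.

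## 1. Introduction

### 1.1. Model and controllability concepts

The complex Ginzburg–Landau (CGL) equation describes the modulation of waves near the onset of an instability. Its basic explicit solutions are plane waves. We study the controlled equation on $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ considered by Zeng and Zhang [18]:
$$
\partial_t\psi=V\psi+\alpha\Delta\psi-\kappa|\psi|^{2\sigma}\psi+\beta\langle u(t),Q(x)\rangle\psi,\qquad \psi(0)=\psi_0, \tag{1.1}
$$
where
$$
\alpha=1+i\nu,\qquad \kappa=1+i\mu,\qquad \beta=1+iR .
$$
Here $d,\sigma\ge1$ are integers, $V\ge0$, $\nu,\mu,R\in\mathbb R$, and $Q:\mathbb T^d\to\mathbb R^q$ is smooth. The state space is $H^s=H^s(\mathbb T^d;\mathbb C)$ with $s>d/2$. In [18] the number $R$ is part of the control. Here it is fixed, and only $u$ is chosen.

**Definition 1.1.** System (1.1) is *small-time globally approximately controllable* if, for all $T,\varepsilon>0$, $\psi_0\in H^s\setminus\{0\}$ and $\psi_1\in H^s$, there is $u\in C_c^\infty((0,T);\mathbb R^q)$ such that the solution exists on $[0,T]$ and $\|\psi(T)-\psi_1\|_s<\varepsilon$.

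**Definition 1.2.** System (1.1) is *small-time globally exactly controllable to plane waves* if, for all $T>0$, $\psi_0\in H^s\setminus\{0\}$, $z\in\mathbb C\setminus\{0\}$ and $p\in\mathbb Z^d$, there is $u\in C_c^\infty((0,T);\mathbb R^q)$ such that the solution exists on $[0,T]$ and $\psi(T)=ze^{ip\cdot x}$.

The state $\psi_0=0$ must be excluded, because no control moves it.

### 1.2. Notation

- $\hat f(n)$ is the $n$-th Fourier coefficient, $\|f\|_s^2=\sum_n(1+|n|^2)^s|\hat f(n)|^2$, and $\Pi f=f-\hat f(0)$.
- $x\cdot y=\sum_j x_jy_j$, without conjugation for complex vectors.
- $S(t)=e^{t(V+\alpha\Delta)}$.
- For a finite set $I\subset\mathbb Z^d\setminus\{0\}$, we put $H(I)=\operatorname{span}_{\mathbb R}\{\mathbf 1,\cos k\cdot x,\sin k\cdot x\mid k\in I\}$. We call $I$ a *generator* if it generates the group $\mathbb Z^d$.
- $\mathcal R_t(\psi_0,W)$ is the solution of (1.1) at time $t$ with potential $W=\langle u,Q\rangle$.

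### 1.3. Main results

Our assumption on the potentials is
$$
H(I)\subset\operatorname{span}\{Q_1,\dots,Q_q\}\quad\text{for some finite generator } I. \tag{1.2}
$$
It can be met with $q=2d+1$.

**Theorem 1.1.** *Let $s>d/2$. If (1.2) holds and $(\nu,\mu,R)\neq(0,0,0)$, then (1.1) is small-time globally approximately controllable.*

*Conversely, if $\operatorname{span}\{Q_j\}=H(I)$ and (1.1) has this property, then $I$ is a generator and $(\nu,\mu,R)\ne(0,0,0)$.*

**Theorem 1.2.** *Let $s>d/2$. If (1.2) holds and $(\nu,R)\ne(0,0)$, then (1.1) is small-time globally exactly controllable to plane waves.*

**Remark 1.1.** Theorem 1.2 of [18] assumes (1.2) with $I=\{e_1,\dots,e_{d-1},(1,\dots,1)\}$. It approximates the targets $e^{(1-i\nu)\theta}\psi_0$, with $\theta$ real, at some small time, using $R=-\nu$. These targets have the same zeros and winding numbers as $\psi_0$. Theorem 1.1 allows every target and every time. If $R$ may be chosen, as in [18], then any $R\ne0$ makes both theorems applicable for all $\nu$ and $\mu$.

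**Remark 1.2.** We do not need the saturation hypothesis of [6, 7, 18]. For $d\ge2$, the set $I=\{e_1,\dots,e_d\}$ is a generator, although $H(I)$ is not saturating [6, Proposition 2.6].

### 1.4. Methodology

For Theorem 1.1 we use the nonlinearity as a tool. At large amplitude and over short times, (1.1) reduces to $\dot\psi=-\kappa|\psi|^{2\sigma}\psi$. Conjugating this flow by the controls produces every multiplier $e^{\kappa\theta}$ with $\theta$ real. Parabolic smoothing makes the set of approximately reachable states stable under weak $L^2$ limits. Rapid spatial oscillations then produce all complex multipliers.

For Theorem 1.2, linearizing at the plane wave is not enough, since the linearized control acts on finitely many modes. We therefore switch on a small potential that travels at high speed. The solution follows a travelling wave, and it returns to a plane wave, up to an exponentially small error, when the potential is switched off.

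Near the travelling wave, one scalar control acts on all modes $0<|n|\le N$ at a cost of at most $e^{N^{5/4}}$. The lower bound behind this estimate is computed at zero nonlinearity and infinite speed. It is then carried to admissible parameters by analyticity. Dissipation removes the higher modes, and we iterate with $N\to\infty$.

### 1.5. Related literature

For the CGL equation with additive controls, see [13, 16, 17]. The generator condition appears in [13] for additive forcing. The closest work on the bilinear problem is [18], which leaves the description of the reachable set in $H^s$ open.

Duca and Nersesyan [6] adapted the Agrachev–Sarychev method [1] to bilinear control. Small-time global approximate controllability in $L^2$ was then proved for linear and logarithmic Schrödinger equations [3, 4]. For polynomial Schrödinger equations, Nersesyan obtained approximate controllability in $H^s$ between nowhere vanishing states on $\mathbb T^d$ [14]. On the circle he removed the restriction on zeros, and obtained exact controllability with two additional nonsmooth potentials [15].

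For a real nonlinear heat equation, Duca, Pozzoli and Urbani [7] proved approximate controllability between states of the same sign. In dimension one they also proved exact controllability to the ground state, using two additional potentials that excite every Fourier mode. See [10] for fourth-order equations. In contrast, our theorems allow arbitrary zeros in every dimension and use only trigonometric potentials.

The proof of Theorem 1.2 draws on several known ideas: Coron's return method [5], the moment method [8], the separation of frequencies by a moving control [11], exponentially accurate averaging [12], and the Lebeau–Robbiano iteration [9]. Iterations that exploit a quadratic error were used for bilinear parabolic equations in [2, 7].

### 1.6. Organization

Section 2 contains two auxiliary propositions. Theorems 1.1 and 1.2 are proved in Sections 3 and 4. Section 5 contains concluding comments, and the Appendix proves a lemma on holomorphic functions.

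## 2. Two auxiliary propositions

Under (1.2), every $H(I)$-valued function $W(t)$ equals $\langle u(t),Q\rangle$ with $u$ depending linearly on $W$. We therefore treat $W$ as the control.

### 2.1. Local well-posedness

**Proposition 2.1** ([18, Proposition 2.1]). *Let $s>d/2$, $\psi_0\in H^s$ and $u\in L^2_{\rm loc}(\mathbb R_+;\mathbb R^q)$. Problem (1.1) has a unique maximal solution in $C([0,T^*);H^s)$, and $\|\psi(t)\|_s\to\infty$ as $t\uparrow T^*$ if $T^*<\infty$. For $T<T^*$, the solution map is defined and continuous from a neighbourhood of $(\psi_0,u)$ in $H^s\times L^2(0,T)$ to $C([0,T];H^s)$.*

By standard parabolic regularity, a solution with a smooth control is smooth for $t>0$. It is smooth up to $t=0$ if $\psi_0$ is smooth. Uniqueness gives the gauge invariance
$$
\mathcal R_t(e^{i\gamma}\psi_0,W)=e^{i\gamma}\mathcal R_t(\psi_0,W),\qquad\gamma\in\mathbb R. \tag{2.1}
$$

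### 2.2. Asymptotic properties

For a function $g\ge0$, set
$$
\Phi_g\psi=(1+2\sigma g|\psi|^{2\sigma})^{-\kappa/(2\sigma)}\psi .
$$
At each point $x$, this is the flow of $\dot w=-\kappa|w|^{2\sigma}w$ at time $g(x)$. Hence $\Phi_g\Phi_{g'}=\Phi_{g+g'}$.

**Proposition 2.2.** *Let $\psi\in C^\infty$. For small $\delta>0$ the solutions below exist, and the following limits hold in $H^s$ as $\delta\to0$.*

(i) *$\mathcal R_\delta(\psi,\delta^{-1}\varphi)\to e^{\beta\varphi}\psi$ for $\varphi\in H(I)$.*

(ii) *$\delta^{1/(2\sigma)}\mathcal R_\delta(\delta^{-1/(2\sigma)}\psi,0)\to\Phi_1\psi$.*

(iii) *$e^{\varphi/\sqrt\delta}\,\mathcal R_\delta(e^{-\varphi/\sqrt\delta}\psi,0)\to e^{\alpha|\nabla\varphi|^2}\psi$ for smooth $\varphi>0$.*

(iv) *$\delta^{-1}\mathcal R_\tau(\delta\psi,0)\to S(\tau)\psi$ for $\tau>0$.*

Limits (i) and (iii) go back to [6, 7, 18]. The same proof covers (ii).

*Proof.* In (i)–(iii), let $w_\delta(t)$ be the left-hand side with $\mathcal R_\delta$ replaced by $\mathcal R_{\delta t}$. Then
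$$
\partial_tw_\delta=\delta\alpha\Delta w_\delta+\sqrt\delta\,X\cdot\nabla w_\delta+f_\delta(w_\delta),\qquad w_\delta(0)=\psi .
$$
Here $X=0$ in (i) and (ii), and $X=-2\alpha\nabla\varphi$ in (iii). Uniformly on bounded subsets of $H^s$, the map $f_\delta$ converges to $f_0$, where $f_0(w)$ is respectively
$$
\beta\varphi w,\qquad-\kappa|w|^{2\sigma}w,\qquad\alpha|\nabla\varphi|^2w .
$$
In (iii) this uses $\|e^{-2\sigma\varphi/\sqrt\delta}\|_s\to0$.

Let $w_0$ be the smooth solution of $\dot w_0=f_0(w_0)$, $w_0(0)=\psi$, and put $v=w_\delta-w_0$. As long as $t\le1$ and $\|v\|_s\le1$,
$$
\frac{d}{dt}\|v\|_s^2\le-2\delta\|\nabla v\|_s^2+C\sqrt\delta\,\|\nabla v\|_s\|v\|_s+C\|v\|_s^2+o(1)\le C'\|v\|_s^2+o(1).
$$
Gronwall's inequality and the blow-up alternative give existence on $[0,1]$ and $v(1)\to0$.

In (iv), the rescaled solution satisfies the uncontrolled equation with its nonlinearity multiplied by $\delta^{2\sigma}$. The claim follows from Duhamel's formula. ∎

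## 3. Small-time approximate controllability

### 3.1. Reachable multipliers

Let $\mathcal T(\psi,\phi)\in[0,\infty]$ be the infimum of those $T$ for which $\phi$ lies in the $H^s$-closure of the states reached from $\psi$, by $L^2$ controls, in time at most $T$. This function is lower semicontinuous in $\phi$. By Proposition 2.1 it satisfies the triangle inequality. We write $\psi\leadsto\phi$ when $\mathcal T(\psi,\phi)=0$. This relation is transitive.

Throughout this subsection $\psi$ is smooth. Proposition 2.2(i) gives $\psi\leadsto e^{\beta\varphi}\psi$ for $\varphi\in H(I)$. For $\lambda>0$, (2.1) gives
$$
\lambda^{-1}\mathcal R_t(\lambda\psi,0)=\lambda^{-\beta}\mathcal R_t(\lambda^{\beta}\psi,0).
$$
Since $\mathbf 1\in H(I)$, parts (ii) and (iv) of Proposition 2.2 imply
$$
\psi\leadsto\Phi_1\psi,\qquad\mathcal T(\psi,S(\tau)\psi)\le\tau. \tag{3.1}
$$

**Lemma 3.1.** *Suppose that $\psi\leadsto\phi_j\in C^\infty$ and that $\phi_j$ converges weakly in $L^2$ to $\phi\in H^s$. Then $\psi\leadsto\phi$.*

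*Proof.* For $\tau>0$ the operator $S(\tau):L^2\to H^s$ is compact, so $S(\tau)\phi_j\to S(\tau)\phi$ in $H^s$. By (3.1), $\mathcal T(\psi,S(\tau)\phi)\le\tau$. Now let $\tau\to0$. ∎

**Lemma 3.2.** *Under (1.2), $\psi\leadsto e^{\kappa\theta}\psi$ for every smooth real $\theta$.*

*Proof.* For $\varphi\in H(I)$ and $g=e^{2\sigma\varphi}$, we have $e^{-\beta\varphi}\Phi_1(e^{\beta\varphi}\psi)=\Phi_g\psi$. Hence $\psi\leadsto\Phi_g\psi$ whenever $g$ is a finite sum of such exponentials.

Since $I$ is a generator, $\sum_{k\in I}\cos k\cdot x$ attains its maximum on $\mathbb T^d$ only at $0$. The functions
$$
\mathcal K_\lambda=c_\lambda\exp\Big(\lambda\sum_{k\in I}\cos k\cdot x\Big),\qquad\int\mathcal K_\lambda=1,
$$
therefore form an approximate identity as $\lambda\to\infty$. For smooth $g\ge0$, the Riemann sums of $\mathcal K_\lambda*g$ are sums of exponentials of the above kind, and they approximate $g$ in every $C^l$ norm. So $\psi\leadsto\Phi_g\psi$ for all smooth $g\ge0$.

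Choose $c\ge\max\theta$ with $(\mu-R)c\in2\pi\mathbb Z$, so that $e^{\beta c}=e^{\kappa c}$. Put
$$
g_j=\frac{e^{2\sigma(c-\theta)}-1}{2\sigma(|\psi|^{2\sigma}+1/j)}\ge0 .
$$
Then $e^{\beta c}\Phi_{g_j}\psi\to e^{\kappa\theta}\psi$ boundedly and at every point, including the zeros of $\psi$. Apply Lemma 3.1. ∎

**Proposition 3.1.** *Assume (1.2) and $(\nu,\mu,R)\ne(0,0,0)$. Then $\psi\leadsto m\psi$ for all $\psi,m\in C^\infty(\mathbb T^d;\mathbb C)$.*

*Proof.* Let $\mathcal M$ be the set of smooth $m$ such that $\psi\leadsto m\psi$ for all smooth $\psi$. It is closed under products. By Lemma 3.1, it contains every smooth weak $L^2$ limit of a sequence of its elements. Fix a smooth $m$.

**Case 1: $\mu\ne0$.** The spiral $\{e^{\kappa t}\mid t\in\mathbb R\}$ meets each of the four half-axes arbitrarily far from $0$. Hence $m(\mathbb T^d)$ lies in the convex hull of four points $e^{\kappa t_1},\dots,e^{\kappa t_4}$.

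Divide $\mathbb T^d$ into cubes of side $2\pi/j$. In each cube, write the value of $m$ at the centre as a convex combination of the four points. Cut the cube into four slabs whose relative volumes are these weights, and put $\theta_j=t_l$ on the $l$-th slab. Then $e^{\kappa\theta_j}\rightharpoonup m$ in $L^2$. This remains true after mollifying each $\theta_j$ at a sufficiently small scale. Lemma 3.2 gives $m\in\mathcal M$.

**Case 2: $\mu=0$.** By Lemma 3.2, $\mathcal M$ contains all positive smooth functions. Fix $k\in I$ and let $\lambda>0$.

- If $R\ne0$, then $e^{\beta\lambda\cos k\cdot x}\in\mathcal M$. Put $f=R\cos k\cdot x$.
- If $R=0$, then $\nu\ne0$. Proposition 2.2(iii) with $\varphi=\sqrt\lambda\,(2+\cos k\cdot x)$ gives $e^{\alpha\lambda|k|^2\sin^2(k\cdot x)}\in\mathcal M$. Put $f=\nu|k|^2\sin^2(k\cdot x)$.

In both cases, dividing by the modulus gives $e^{i\lambda f}\in\mathcal M$. Also $e^{i\lambda f}\rightharpoonup0$ as $\lambda\to\infty$, because $\nabla f\ne0$ almost everywhere. For a constant $c>2\max|m|$ we obtain
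$$
\mathcal M\ni\big(c+2\operatorname{Re}(me^{-i\lambda f})\big)e^{i\lambda f}=m+ce^{i\lambda f}+\bar m e^{2i\lambda f}\rightharpoonup m .
$$
Thus $m\in\mathcal M$. ∎

### 3.2. Proof of Theorem 1.1

**Step 1. Small time.** Let $\psi_0\ne0$ and $\psi_1\in H^s$. For small $\tau>0$, the state $\mathcal R_\tau(\psi_0,0)$ is smooth and nonzero. The function $\phi=S(\tau)\mathcal R_\tau(\psi_0,0)$ is real-analytic and nonzero, so it vanishes only on a null set. Hence $\{m\phi\mid m\in C^\infty\}$ is dense in $L^2$.

Proposition 3.1 and Lemma 3.1 give $\phi\leadsto\psi_1$. By (3.1), $\mathcal T(\psi_0,\psi_1)\le2\tau$. Therefore $\psi_0\leadsto\psi_1$.

**Step 2. Prescribed time.** As in [7, 10], we wait near a spatially constant state. Let $z(t)$, $t\geq 0$, be the uncontrolled solution with $z(0)=1$. It is global, independent of $x$ and nonzero. By Step 1 and Proposition 2.1, some control of duration $t_2\le T/2$ sends a neighbourhood $O$ of $z(T)$ into the open $\varepsilon$-ball about $\psi_1$.

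First steer $\psi_0$ close to $z(t_2)$ in a small time $t_1$. Then use the zero control for the time $T-t_1-t_2$. The resulting state is close to $z(T-t_1)$, so it lies in $O$ if $t_1$ and the first error are small. Finish with the control of duration $t_2$. By density and Proposition 2.1, the whole control can be replaced by one in $C_c^\infty((0,T))$.

**Step 3. Necessity.** If $\nu=\mu=R=0$, real data have real solutions. If $\operatorname{span}\{Q_j\}=H(I)$, the solution starting from $\mathbf 1$ has its Fourier spectrum in the subgroup generated by $I$. So the states reachable from $\mathbf 1$ are not dense if either condition fails. ∎

## 4. Small-time exact controllability

In this section we assume (1.2) and $(\nu,R)\ne(0,0)$. We may suppose that $I\cap(-I)=\emptyset$. A short uncontrolled evolution makes a nonzero state smooth and keeps it nonzero. We may therefore work with smooth data and with an integer $s>d/2+1$. Fix $p\in\mathbb Z^d$.

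### 4.1. Reduction to a local problem

Near a plane wave, write
$$
\psi=\exp\big(ip\cdot x+\zeta(t)+\theta(t,x)\big),\qquad W=W_0(t)+W_1(t,x),\qquad r=e^{2\sigma\operatorname{Re}\zeta},
$$
where $\theta$ is complex-valued, and $\theta$ and $W_1$ have zero mean. Put
$$
L=\alpha(\Delta+2ip\cdot\nabla),\qquad\mathcal N(\theta,r)=\alpha\nabla\theta\cdot\nabla\theta-\kappa re^{2\sigma\operatorname{Re}\theta},\qquad F(\theta,r)=L\theta+\Pi\mathcal N(\theta,r).
$$
Then (1.1) is equivalent to
$$
\partial_t\theta=F(\theta,r)+\beta W_1, \tag{4.1}
$$
$$
\dot\zeta=V-\alpha|p|^2+\widehat{\mathcal N(\theta,r)}(0)+\beta W_0. \tag{4.2}
$$
We regard $r>0$ and $W_1$ as the controls in (4.1). Indeed, since $\operatorname{Re}\beta=1$, the real part of (4.2) then defines $W_0$, and the imaginary part determines $\operatorname{Im}\zeta$. Note that $F(0,r)=0$ for every $r$.

**Theorem 4.1.** *For every $T>0$ there is $\eta>0$ with the following property. If $\theta_0$ is smooth, has zero mean and satisfies $\|\theta_0\|_s\le\eta$, then there are smooth controls $r>0$ and $W_1\in\Pi H(I)$ that steer (4.1) from $\theta_0$ to $\theta(T)=0$. The functions $r-1$ and $W_1$ have compact support in $(0,T)$.*

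Fix a Diophantine vector $\omega\in\mathbb R^d$, scaled so that $|\omega\cdot n|\ge|n|^{-d}$ for all $n\in\mathbb Z^d\setminus\{0\}$. Let $D=\omega\cdot\nabla$. Given $h>0$ and a smooth function $U(t)\in\Pi H(I)$, the substitution
$$
\theta(t,x)=(\beta U+w)(t,x-t\omega/h),\qquad W_1(t,x)=(\partial_tU-h^{-1}DU)(t,x-t\omega/h) \tag{4.3}
$$
turns (4.1) into
$$
\partial_tw=h^{-1}Dw+F(\beta U+w,r). \tag{4.4}
$$

**Lemma 4.1.** *For each $C_0$ there are $\eta_0,C>0$, independent of $h$, with the following property. Let $\tilde w$ satisfy (4.4) up to a residual $f$ on an interval $[t',t'']$ of length at most $1$, and suppose $|r|+\|\beta U+\tilde w\|_s\le C_0$. If*
$$
\eta:=\|w(t')-\tilde w(t')\|_s+\sup_t\|f\|_{s-1}\le\eta_0,
$$
*then the solution $w$ exists on $[t',t'']$ and $\sup_t\|w-\tilde w\|_s\le C\eta$.*

*Proof.* The symbol of $h^{-1}D+L$ has real part $-|n|^2-2p\cdot n$. For $0<t\le1$, its semigroup therefore has norm at most $C$ on $H^s$, and at most $Ct^{-1/2}$ from $H^{s-1}$ to $H^s$. The map $\mathcal N(\cdot,r):H^s\to H^{s-1}$ is Lipschitz on bounded sets. Duhamel's formula and the singular Gronwall inequality give the estimate as long as $\|w-\tilde w\|_s\le1$. For small $\eta_0$, a continuity argument concludes the proof. ∎

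### 4.2. A travelling wave and its low modes

Let $N$ be large. From now on, constants do not depend on $N$. Set
$$
\Lambda=N^2,\qquad h_0=\Lambda^{-(3d+s+10)},\qquad\delta=e^{-(\log N)^2},\qquad\Gamma=\{m\in\mathbb Z^d\mid0<|m|\le\Lambda\}.
$$
Let $P$ be the Fourier projection onto $\Gamma$. Let $\Gamma_+$ contain one vector from each pair $\pm n$ with $0<|n|\le N$. We use the Banach algebra norm $|f|_{\mathbb A}=\sum_me^{|m|}|\hat f(m)|$. For $f$ with zero mean,
$$
|D^{-1}Pf|_{\mathbb A}\le\Lambda^d|f|_{\mathbb A},\qquad\|(1-P)f\|_s\le C\Lambda^se^{-\Lambda}|f|_{\mathbb A}. \tag{4.5}
$$

To obtain holomorphic dependence on parameters, identify a function $\theta$ with the pair $(\theta,\bar\theta)$. Extend $F$ to all pairs $(\theta^+,\theta^-)$ by
$$
F^\pm=\alpha_\pm(\Delta\pm2ip\cdot\nabla)\theta^\pm+\Pi\big(\alpha_\pm\nabla\theta^\pm\cdot\nabla\theta^\pm-\kappa_\pm re^{\sigma(\theta^++\theta^-)}\big).
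$$
Here $\alpha_+=\alpha$ and $\alpha_-=\bar\alpha$, and likewise for $\beta$ and $\kappa$. The symbol $\beta U$ stands for $(\beta_+U,\beta_-U)$. The $n$-th Fourier coefficient of a pair $v$ is denoted by $v_n\in\mathbb C^2$. For a function $v$, this vector is $(\hat v(n),\overline{\hat v(-n)})$.

Let $U_a=2\sum_{k\in I}a_k\cos k\cdot x$, and let $(a,r,h)$ range over the complex polydisc
$$
\mathcal P=\{|a_k|<4,\ |r|<4,\ |h|<4h_0\}.
$$
On the ball $\{w=Pw,\ |w|_{\mathbb A}\le1\}$, the map $w\mapsto F(\beta U_a+w,r)$ is bounded and Lipschitz for $|\cdot|_{\mathbb A}$, with constants $C\Lambda^2$. Hence
$$
w\mapsto-hD^{-1}PF(\beta U_a+w,r) \tag{4.6}
$$
is a contraction of this ball, with ratio at most $\Lambda^{-1}$. Its fixed point $w_*$ is holomorphic on $\mathcal P$, and $|w_*|_{\mathbb A}\le C|h|\Lambda^{d+2}$.

For real parameters, $w_*$ has the form $(w,\bar w)$. If also $h>0$, then by (4.5) it is a stationary solution of (4.4) with $U=U_a$, up to a residual of $H^s$ norm at most $e^{-\Lambda/2}$.

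Put $\theta_*=\beta U_a+w_*$ and $E=e^{\sigma(\theta_*^++\theta_*^-)}$. The functions $\theta_*$, $\nabla\theta_*$ and $E$ are bounded in $\mathbb A$. The derivatives $G=\partial_\theta F$ and $B=\partial_rF$ at $(\theta_*,r)$ are
$$
(Gv)^\pm=\alpha_\pm(\Delta\pm2ip\cdot\nabla)v^\pm+\Pi\big(2\alpha_\pm\nabla\theta_*^\pm\cdot\nabla v^\pm-\sigma\kappa_\pm rE(v^++v^-)\big),\qquad B^\pm=-\kappa_\pm\Pi E .
$$
Write $(Gv)_j=\sum_{m\ne0}G_{jm}v_m$, with $2\times2$ blocks $G_{jm}$. Since $\nabla\theta_*$ has zero mean,
$$
|G_{jm}|\le C|m|^2e^{-|j-m|},\qquad|G_{nn}-L_n|\le C,\qquad L_n:=\operatorname{diag}\big(-\alpha_\pm(|n|^2\pm2p\cdot n)\big). \tag{4.7}
$$
For $h\ne0$ let $\Omega_n=\omega\cdot n/h$.

**Lemma 4.2.** *For each $n\in\Gamma_+$ there are a $2\times2$ matrix $A_n$ and a $\mathbb C^2$-valued linear map $\ell_n$, both holomorphic on $\mathcal P$, such that for all smooth $v$ with zero mean*
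$$
|A_n-L_n|\le C,\qquad|\ell_n(v)-v_n|\le C\Lambda^{-s-d}\|v\|_0, \tag{4.8}
$$
$$
\big|\ell_n\big((h^{-1}D+G)v\big)-(i\Omega_n+A_n)\ell_n(v)\big|\le e^{-\Lambda/2}\|v\|_0\qquad(h\ne0). \tag{4.9}
$$

*Proof.* We take $\ell_n(v)=\sum_{m\in\Gamma}Y_mv_m$, where $Y_n=\mathrm{Id}$ and
$$
A_n=\sum_{j\in\Gamma}Y_jG_{jn},\qquad Y_m=\frac{h}{i\omega\cdot(n-m)}\Big(\sum_{j\in\Gamma}Y_jG_{jm}-A_nY_m\Big)\quad(m\ne n). \tag{4.10}
$$
This is a fixed-point problem for the matrices $(Y_m)_{m\ne n}$. Use the norm $\max_me^{|m-n|}|Y_m|$. By (4.7), the right-hand side is bounded and Lipschitz on the unit ball, with constants $C|h|\Lambda^{2d+2}\le\Lambda^{-s-d}$. So there is a holomorphic solution with $|Y_m|\le\Lambda^{-s-d}e^{-|m-n|}$ for $m\ne n$. This gives (4.8).

By (4.10), the coefficient of $v_m$ in the difference in (4.9) vanishes for every $m\in\Gamma$. The remaining terms satisfy
$$
\Big|\sum_{|m|>\Lambda}\sum_{j\in\Gamma}Y_jG_{jm}v_m\Big|\le C\Lambda^d\sum_{|m|>\Lambda}|m|^2e^{N-|m|}\|v\|_0\le e^{-\Lambda/2}\|v\|_0 .\qquad∎
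$$

The entries of $L_n$ have real part at most $|p|^2$. Writing $b_n=\ell_n(B)$, we deduce that
$$
|b_n|\le C,\qquad|A_n|\le C\Lambda,\qquad|e^{tA_n}|\le C\quad(0\le t\le1). \tag{4.11}
$$
The next lemma is a quantitative Kalman condition for all the pairs $(A_n,b_n)$ at once.

**Lemma 4.3.** *Let $\mathcal D_n=\det(b_n,A_nb_n)$. There is a real point $(a,r_*,h)$ with $0\le a_k\le\delta$, $1\le r_*\le1+\delta$ and $h_0\le h\le2h_0$ at which*
$$
|\mathcal D_n|\ge e^{-N^{6/5}}\quad\text{for all }n\in\Gamma_+ .
$$

*Proof.* **Step 1. Computation at $r=0$.** Fix $n$, and let $r=0$ and $a\in\{1,2\}^I$. All the blocks $G_{jm}$ are then diagonal, and hence so are $Y_m$ and $A_n=\operatorname{diag}(\lambda^+,\lambda^-)$. Therefore
$$
\mathcal D_n=b_n^+b_n^-(\lambda^--\lambda^+).
$$

At $h=0$ we have $w_*=0$, $\ell_n(v)=v_n$ and $E=e^{2\sigma U_a}$. Since $I$ is a generator, $n$ is a sum of $l\le CN$ elements of $\pm I$. All powers of $U_a$ have nonnegative Fourier coefficients, so $\hat E(n)\ge1/l!$. Thus, at $h=0$,
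$$
b_n^+b_n^-=|\kappa|^2\hat E(n)^2\ge e^{-CN\log N},\qquad\lambda^--\lambda^+=2i\nu|n|^2+4p\cdot n .
$$
If $\nu\ne0$ or $p\cdot n\ne0$, this gives $|\mathcal D_n|\ge e^{-CN\log N}$.

Suppose now that $\nu=0$ and $p\cdot n=0$. Then $R\ne0$, and we differentiate in $h$. For $r=0$ we have $G_{nn}=L_n$ for every $h$, and
$$
G^\pm_{jm}=-2\big((j-m)\cdot m\big)\hat\theta^\pm_*(j-m)\qquad(j\ne m).
$$
Put $a_{-k}=a_k$. At $h=0$, (4.10) gives
$$
\partial_h\lambda^\pm=\sum_{j\in\Gamma\setminus\{n\}}\frac{G^\pm_{nj}G^\pm_{jn}}{i\omega\cdot(n-j)}=-4\beta_\pm^2\sum_{k\in\pm I}a_k^2\frac{(k\cdot n)(k\cdot n-|k|^2)}{i\omega\cdot k}=-8i\beta_\pm^2\,\Sigma(a),
$$
where
$$
\Sigma(a)=\sum_{k\in I}\frac{|k|^2\,(k\cdot n)}{\omega\cdot k}\,a_k^2 .
$$
A term with $k=n$ would correspond to the excluded index $j=0$, but it vanishes.

Some $k\in I$ satisfies $k\cdot n\ne0$. Changing this $a_k$ from $1$ to $2$ changes $\Sigma$ by at least $3/\max_{k\in I}|\omega\cdot k|$. We can thus choose $a$ with $|\Sigma(a)|\ge1/C$. At $h=0$ we have
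$$
\partial_h\mathcal D_n=-32R\,\Sigma(a)\,b_n^+b_n^- .
$$
Cauchy's inequality then gives $|\mathcal D_n|\ge e^{-CN\log N}$ at some complex $h$ with $|h|=h_0$.

**Step 2. Passage to real parameters.** We have $|\mathcal D_n|\le C\Lambda$ on $\mathcal P$. By Step 1, $|\mathcal D_n|\ge e^{-CN\log N}$ at some point of $\frac12\overline{\mathcal P}$. Rescale $\mathcal P$ to the unit polydisc, and apply Lemma A.1 to the functions $\mathcal D_n/(C\Lambda)$. Take $X=CN\log N$ and the intervals corresponding to
$$
a_k\in[0,\delta],\qquad r\in[1,1+\delta],\qquad h/h_0\in[1,1+\delta].
$$
We obtain one real point at which $|\mathcal D_n|\ge\exp(-N(\log N)^C)\ge e^{-N^{6/5}}$ for all $n\in\Gamma_+$. ∎

From now on, the parameters $(a,r_*,h)$ are those given by Lemma 4.3.

### 4.3. Control of the low modes

Fix $\varrho_0\in C_c^\infty((0,1))$ with $\varrho_0\ge0$, $\int\varrho_0=1$ and $|\varrho_0^{(j)}|\le C^{j+1}(j!)^2$. Put
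$$
\tau=\Lambda^{-2},\qquad\varrho(t)=\tau^{-1}\varrho_0(t/\tau),\qquad J=\lceil\Lambda\rceil .
$$

**Lemma 4.4.** *Given $y_n^0\in\mathbb C^2$ for $n\in\Gamma_+$, there is a real $g\in C_c^\infty((0,\tau))$ such that the solutions of*
$$
\dot y_n=(i\Omega_n+A_n)y_n+g(t)b_n,\qquad y_n(0)=y_n^0,
$$
*all vanish at time $\tau$. Moreover, $\|g\|_{C^j}\le C_j\Lambda^{C_j}e^{N^{6/5}}\max_n|y_n^0|$ for every $j\ge0$.*

*Proof.* We must solve
$$
\int_0^\tau e^{-t(i\Omega_n+A_n)}b_n\,g(t)\,dt=-y_n^0,\qquad n\in\Gamma_+ .
$$
We look for
$$
g=2\operatorname{Re}\sum_{m\in\Gamma_+}e^{i\Omega_mt}(\gamma_m\varrho+\gamma_m'\varrho'),\qquad\gamma_m,\gamma'_m\in\mathbb C.
$$
After one integration by parts, the term of $g$ with frequency $\Omega_n$ contributes
$$
Z_n(\gamma_nb_n+\gamma_n'A_nb_n),\qquad Z_n=\int_0^\tau e^{-tA_n}\varrho\,dt=\mathrm{Id}+O(\Lambda^{-1}),
$$
to the $n$-th equation. By Lemma 4.3 and (4.11), this block diagonal map has an inverse of norm at most $C\Lambda e^{N^{6/5}}$ for the maximum norm.

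Every other term has a frequency $\Omega_m$ with $m\in\pm\Gamma_+$ and $m\ne n$. Then $|\Omega_m-\Omega_n|\ge\Lambda^6$, and so
$$
|(i(\Omega_m-\Omega_n)-A_n)^{-1}|\le2\Lambda^{-6}.
$$
Also $\|\varrho^{(j)}\|_{L^1}\le(C\Lambda^4)^{J+1}$ for $j\le J+1$. Integrating by parts $J$ times shows that such a term contributes at most $e^{-\Lambda}\max_m(|\gamma_m|+|\gamma_m'|)$.

Each equation contains at most $CN^d$ such terms. A Neumann series therefore solves the real-linear system, with $|\gamma_m|+|\gamma'_m|\le C\Lambda e^{N^{6/5}}\max_n|y_n^0|$. The bounds on $g$ follow because $|\Omega_m|\le\Lambda^C$. ∎

### 4.4. Switching the travelling wave on and off

Put $t_1=2\tau+N^{-1/4}$ and $T_N=t_1+\tau$. On $[0,T_N]$ define
$$
\chi(t)=\int_0^t\big(\varrho(t')-\varrho(t'-t_1)\big)\,dt',\qquad U=\chi U_a,\qquad\tilde r=1+\chi\,(r_*-1).
$$
Thus $\chi=0$ near $0$ and $T_N$, and $\chi=1$ near $[\tau,t_1]$.

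**Lemma 4.5.** *There is a smooth function $\tilde w$ that satisfies (4.4) with the controls $(U,\tilde r)$, up to a residual of $H^s$ norm at most $e^{-\Lambda/2}$. It has the properties*
$$
\|\tilde w\|_s\le C/\Lambda,\qquad\tilde w(0)=\tilde w(T_N)=0,\qquad\|\tilde w-w_*\|_s\le e^{-\Lambda/2}\ \text{ on }[\tau,t_1].
$$

*Proof.* Define $w^0=0$ and
$$
w^{j+1}=hD^{-1}\big(\partial_tw^j-PF(\beta U+w^j,\tilde r)\big).
$$
The norms
$$
[f]_j=\sum_{l=0}^j\frac{\Lambda^{-4l}}{l!}\sup_t|\partial_t^lf|_{\mathbb A}
$$
are submultiplicative, and $[\partial_tf]_{j-1}\le j\Lambda^4[f]_j$. The bound $|\chi^{(l)}|\le(C\Lambda^2)^l(l!)^2$ gives $[\chi]_J\le2$. Consequently, for $j\le J$, the map $w\mapsto F(\beta U+w,\tilde r)$ is bounded and Lipschitz for $[\cdot]_j$ on $\{w=Pw,\ [w]_j\le1\}$, with constants $C\Lambda^2$.

We claim that
$$
[w^{j+1}-w^j]_{J-j}\le\Lambda^{-j-1},\qquad0\le j\le J. \tag{4.12}
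$$
For $j=0$, the left side is at most $Ch\Lambda^{d+2}$. Suppose that (4.12) holds for all indices below $j$. Then $w^j$ and $w^{j-1}$ lie in the unit ball of $[\cdot]_{J-j+1}$, and
$$
[w^{j+1}-w^j]_{J-j}\le Ch\Lambda^d(J\Lambda^4+\Lambda^2)\,[w^j-w^{j-1}]_{J-j+1}.
$$
The prefactor is at most $\Lambda^{-1}$, which proves (4.12).

Take $\tilde w=w^J$. Its residual is
$$
h^{-1}D(w^{J+1}-w^J)-(1-P)F(\beta U+w^J,\tilde r),
$$
which is estimated by (4.12) and (4.5). Summing (4.12) bounds $\tilde w$ itself.

The recursion is local in time. Near $0$ and $T_N$ all iterates vanish, since $F(0,r)=0$. On $[\tau,t_1]$ they are the iterates of the contraction (4.6), so $|w^J-w_*|_{\mathbb A}\le\Lambda^{-J}$ there. ∎

### 4.5. The iteration

Let $\varepsilon_N=e^{-N^{3/2}}$.

**Proposition 4.1.** *Let $N$ be large, and let $\theta_0$ be smooth with zero mean and $\|\theta_0\|_s\le\varepsilon_N$. There are smooth controls, with $r-1$ and $W_1$ compactly supported in $(0,T_N)$, for which the solution of (4.1) satisfies*
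$$
\|\theta(T_N)\|_s\le\varepsilon_{3N/2},\qquad\sup_t\|\theta\|_s\le\frac CN,\qquad\|r-1\|_{C^j}+\|W_1\|_{C^j}\le\frac{C_j}{N}\quad(j\ge0).
$$

*Proof.* Write $\varepsilon=\varepsilon_N$ and $K=e^{N^{5/4}}$, and note that $e^{-\Lambda/2}\le\varepsilon^2$. We use (4.3) with $U=\chi U_a$. We take $r=\tilde r+g$, where $g$ is supported in $(\tau,2\tau)$ and is chosen below. Put $v=w-w_*$ and $y_n=\ell_n(v)$.

**Step 1. Switching on.** Lemmas 4.1 and 4.5 give existence on $[0,\tau]$ and $\|v(\tau)\|_s\le C\varepsilon$.

**Step 2. The low modes.** Let $g$ be the control of Lemma 4.4 for the data $y_n(\tau)$, shifted to $(\tau,2\tau)$. Then $|g|\le K\varepsilon$. On $[\tau,t_1]$, the function $w_*$ satisfies (4.4) with $r=r_*+g$ up to a residual $O(K\varepsilon)$. By Lemma 4.1, $w$ exists there and $\|v\|_s\le CK\varepsilon$. Taylor's formula gives
$$
\partial_tv=(h^{-1}D+G)v+gB+f,\qquad\|f\|_{s-1}\le C(K\varepsilon)^2. \tag{4.13}
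$$
By (4.8) and (4.9),
$$
\dot y_n=(i\Omega_n+A_n)y_n+gb_n+O\big((K\varepsilon)^2\big).
$$
The choice of $g$ and (4.11) imply
$$
|y_n(t)|\le C(K\varepsilon)^2,\qquad2\tau\le t\le t_1,\quad n\in\Gamma_+. \tag{4.14}
$$

**Step 3. Dissipation.** On $[2\tau,t_1]$ we have $g=0$. The operator $D$ is skew-adjoint in $H^s$, and $G-\alpha\Delta$ is bounded from $H^s$ to $H^{s-1}$ uniformly in $N$. Since $v$ has zero mean, (4.13) and Young's inequality give
$$
\frac d{dt}\|v\|_s^2\le-\|\nabla v\|_s^2+C\|v\|_s^2+C(K\varepsilon)^4 .
$$
Let $v_{\le N}$ be the part of $v$ with frequencies $|n|\le N$. By (4.8) and (4.14),
$$
\|v_{\le N}\|_s^2\le CN^{2s}\sum_{n\in\Gamma_+}|v_n|^2\le CN^{2s+d}(K\varepsilon)^4+\tfrac12\|v\|_s^2 .
$$
Moreover, $\|\nabla v\|_s^2\ge N^2(\|v\|_s^2-\|v_{\le N}\|_s^2)$. Hence
$$
\frac d{dt}\|v\|_s^2\le-\frac{N^2}4\|v\|_s^2+CN^{2s+d+2}(K\varepsilon)^4 .
$$
The interval has length $N^{-1/4}$, so for large $N$
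$$
\|v(t_1)\|_s^2\le e^{-N^{7/4}/4}+CN^{2s+d}(K\varepsilon)^4\le\varepsilon^{19/5}.
$$

**Step 4. Switching off.** Apply Lemmas 4.1 and 4.5 on $[t_1,T_N]$. Since $(3/2)^{3/2}<19/10$, we get
$$
\|\theta(T_N)\|_s=\|w(T_N)\|_s\le C\varepsilon^{19/10}\le\varepsilon_{3N/2}.
$$
The estimates above also give $\sup_t\|\theta\|_s\le C(\delta+\Lambda^{-1}+K\varepsilon)$. Finally, by (4.3) and Lemma 4.4, the $C^j$ norms of $r-1$ and $W_1$ are at most $C_j\Lambda^{C_j}(\delta+K\varepsilon)$. This decays faster than any power of $N$. ∎

*Proof of Theorem 4.1.* Let $N_l=(3/2)^lN_0$. Choose $N_0$ so large that Proposition 4.1 applies with $|r-1|\le1/2$ for all $N\ge N_0$, and that $T_*=\sum_{l\ge0}T_{N_l}<T$. Put $\eta=\varepsilon_{N_0}$, and apply the proposition successively with $N=N_0,N_1,\dots$.

As $t\uparrow T_*$, the state tends to $0$ in $H^s$. The functions $r-1$ and $W_1$ tend to $0$ together with all their derivatives. The controls therefore extend smoothly by $(r,W_1)=(1,0)$ on $[T_*,T]$, where $\theta=0$. ∎

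### 4.6. Proof of Theorem 1.2

**Step 1. Reaching the target up to a constant phase.** Let $T'=\min(1,T/4)$. By Theorem 1.1, at time $T-3T'$ we can be as close to $e^{ip\cdot x}$ as we wish. Then $\zeta$ and $\theta$ are defined and arbitrarily small. On the three remaining intervals of length $T'$ we proceed as follows.

1. Take $W_1=0$ and a smooth $r$ with values in $[1/2,2]$. Near the left endpoint, let $r$ equal $e^{2\sigma\operatorname{Re}\zeta}$ computed along the uncontrolled solution. Near the right endpoint, let $r=1$. Lemma 4.1 with $U=\tilde w=0$ keeps $\|\theta\|_s$ below the number $\eta$ that Theorem 4.1 gives for the time $T'$.
2. Use Theorem 4.1 to reach $\theta=0$.
3. Take $W_1=0$, so that $\theta$ remains zero. Choose a smooth $r>0$ equal to $1$ near the left endpoint. Near $T$, let $r$ solve $\dot r=2\sigma r(V-|p|^2-r)$ with $r(T)=|z|^{2\sigma}$.

The controls $r$ and $W_1$ are smooth, so $\theta$ is smooth by parabolic regularity. The function $W_0$ defined by (4.2) is therefore smooth. It vanishes near $T-3T'$ and near $T$. We have obtained a control in $C_c^\infty((0,T))$ with $\psi(T)=z'e^{ip\cdot x}$ and $|z'|=|z|$.

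**Step 2. Correcting the phase.** Apply Step 1 on three consecutive intervals of length $T/3$ to steer
$$
\psi_0\ \longrightarrow\ z_1\ \longrightarrow\ z_2e^{ix_1}\ \longrightarrow\ z_3e^{ip\cdot x},\qquad|z_1|=|z_2|=1,\quad|z_3|=|z| .
$$
On the middle interval, replace $W(t,x)$ by $W(t,x+\gamma e_1)$, which still belongs to $H(I)$. The constant state $z_1$ is translation invariant, so the state at time $2T/3$ becomes $e^{i\gamma}z_2e^{ix_1}$. By (2.1), the final state becomes $e^{i\gamma}z_3e^{ip\cdot x}$. Choose $\gamma$ with $e^{i\gamma}z_3=z$. ∎

## 5. Concluding comments

### 5.1. Reachable set

Under the hypotheses of the first part of Theorem 1.1, the set reachable at time $T$ from any nonzero state is dense in $H^s$. For these parameters, this answers the question in [18, Section 4.2] at the level of closures. The reachable set is never all of $H^s$, because of parabolic smoothing.

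Under the hypotheses of Theorem 1.2, a single dense set of targets is reached exactly, at time $T$, from every nonzero state. Indeed, the states reachable from $\mathbf 1$ at time $T/2$ are dense, and $\mathbf 1$ is reached exactly at time $T/2$.

### 5.2. Remaining cases

When $\nu=R=0$ and $\mu\ne0$, Theorem 1.1 applies, but we have not proved exact controllability to plane waves. Both quantities computed in Lemma 4.3 then vanish for $n\perp p$.

We also make no claim about exact controllability to arbitrary trajectories. Lemma 4.5 relies on the fact that a plane wave is invariant under translations up to a phase.

## Appendix

The following lemma is a variant of Cartan's classical minimum modulus estimate.

**Lemma A.1.** *Let $f_1,\dots,f_M$ be holomorphic on the unit polydisc of $\mathbb C^l$, with $|f_j|\le1$. Let $X\ge2$, and suppose that $|f_j(z^j)|\ge e^{-X}$ at points $z^j$ whose coordinates have modulus at most $1/2$. Let $E_1,\dots,E_l\subset[-1/2,1/2]$ be intervals of length $\delta>0$. Then some $z\in E_1\times\dots\times E_l$ satisfies*
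$$
|f_j(z)|\ge\exp\big(-C_lX\log^l(MX/\delta)\big),\qquad j=1,\dots,M .
$$

*Proof.* First let $l=1$. Apply Jensen's formula after an automorphism of the disc that sends $z^j$ to $0$. It shows that $f_j$ has at most $CX$ zeros in $\{|z|\le3/4\}$, counted with multiplicity.

Divide $f_j$ by the Blaschke product of the unit disc with these zeros. The quotient $g_j$ is bounded by $1$, has no zeros in $\{|z|\le3/4\}$, and satisfies $|g_j(z^j)|\ge e^{-X}$. Harnack's inequality for $-\log|g_j|$ gives $|g_j|\ge e^{-CX}$ on $\{|z|\le1/2\}$.

At most $CMX$ zeros were removed in total. So some point of $E_1$ is at distance at least $\delta/(C'MX)$ from all of them. At that point, each Blaschke factor has modulus at least half this number. This proves the case $l=1$.

For general $l$, apply this case to the functions $f_j(\cdot,z_2^j,\dots,z_l^j)$. We obtain new points $z^j$ with a common first coordinate in $E_1$, and $X$ is replaced by $CX\log(MX/\delta)$. Repeat the argument for each remaining coordinate. ∎
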